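# Depth Lower Bounds for PDE-G-CNNs that Solve Dilation–Erosion Equations with Crossing Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of a PDE-based group equivariant CNN (PDE-G-CNN) approximately solves a Hamilton–Jacobi equation with a dilation term and an erosion term. Each term has its own invariant metric, and each alone is solved by one morphological convolution. We determine how many convolutions are needed for the two together. We consider Lipschitz data, an equation without convection or diffusion, and metrics that *cross*, meaning that neither dominates the other.

For exponents $\alpha\in(\frac12,1]$, the smallest worst-case error of a PDE-G-CNN of depth $n$ with nonnegative linear weights is of order exactly $1/n$. This holds on every homogeneous space with compact connected stabilizer, for any number of channels and arbitrary kernels. Plain operator splitting therefore has the optimal order in this class.

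For $\alpha\in(\frac12,1)$ and dimension at least three we also treat discretized networks with activations. Monotone networks of size $s$ and error $\varepsilon$ need depth $\varepsilon^{-\Omega(1)}/\log 2s$. With signed, at most exponentially large weights, polynomial size and polylogarithmic depth are impossible unless $\mathsf P\subset\mathsf{NC}/\mathrm{poly}$.

## 1 Introduction

In this article we prove limits on solvers for the PDE behind PDE-G-CNNs. These networks were introduced by Smets, Portegies, Bekkers and Duits [1]. The nonlinear part of their equation, on a homogeneous space $M=G/H$, is
$$\partial_tW=\|dW\|_+^{2\alpha}-\|dW\|_-^{2\alpha},\qquad W(\cdot,0)=U, \tag{1}$$
where the norms come from two trainable invariant metrics $\mathcal G^\pm$. They show that each term is solved by a single morphological convolution, and they combine the two by operator splitting, without an error estimate.

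One might hope to beat splitting with better kernels, better time steps or more channels. For crossing metrics we prove two results that limit such gains.

- **A sharp rate (Theorem 4.5).** Let $\alpha\in(\frac12,1]$. A PDE-G-CNN with nonnegative linear weights and at most $n$ morphological convolutions on each path has worst-case error at least $c/n$ on Lipschitz data. Splitting achieves $C/n$. The lower bound uses only $2\dim M+3$ inputs, the same for all networks and all $n$.
- **A bound for general architectures (Theorem 5.6).** Let $\alpha\in(\frac12,1)$ and $\dim M\ge3$. Discretized monotone networks of polynomial size need depth polynomial in the inverse error. Signed weights of at most exponential size do not allow polylogarithmic depth at polynomial size, unless $\mathsf P\subset\mathsf{NC}/\mathrm{poly}$.

Both results cover $M=SE(2)$ and $\alpha=0.65$, the choices made in the experiments of [1].

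### 1.1 Structure of the Article

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 proves the sharp rate, and Section 5 treats activations and signed weights. We conclude in Section 6. Two computations are deferred to the appendix.

## 2 Context

### 2.1 The Need for Lower Bounds

The weights of a PDE-G-CNN are interpreted as coefficients of one evolution equation, while the network applies its terms one after another. The Hamiltonian of (1) is in general neither convex nor concave, so no Hopf–Lax formula closes this gap. A lower bound tells us how much of the gap remains when the kernels are chosen perfectly.

### 2.2 Related Work

**Kernel approximations.** Bellaard et al. [2] improve the kernel estimates of [1], in particular at high anisotropy. Duits et al. [3] sharpen the local error estimate for the logarithmic distance. These results concern the accuracy of a single substep. Our lower bounds hold for all kernels.

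**Splitting.** Product formulas for non-convex Hamilton–Jacobi equations go back to Souganidis [4]. Bardi and Faggian [5] enclose the Euclidean solution between the two orders of dilation and erosion, and our upper bound is a short consequence of their inequality. Bensoussan et al. [6] estimate the error of splitting diffusion from a convex Hamiltonian.

**Order barriers.** The closest lower bounds we know are Sheng's barrier for linear splittings with positive coefficients [7] and the sharp rate of Tang and Teng for monotone difference schemes [8]. The first fixes the substeps and the second fixes a grid scheme. Theorem 4.5 fixes neither, and allows unlimited width.

**Networks and circuits.** Schaeffer [9] proves lower bounds for network approximation of viscous Hamilton–Jacobi equations by a topological argument. Mikulincer and Reichman [10] transfer monotone circuit bounds to monotone networks. We make such a transfer for the depth bound of Raz and McKenzie [11], in its extension to real gates [12].

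## 3 Setting: Homogeneous Spaces & Crossing Metrics

### 3.1 The General Case

As in [1], $G$ is a connected Lie group, $H$ is a compact connected subgroup, and $p_0=H$ is the reference point of $M=G/H$. Put $m=\dim M$. We fix invariant Riemannian metrics $\mathcal G^\pm$, an exponent $\alpha\in(\frac12,1]$ and a time $T>0$. Distances refer to $\mathcal G^+$. The Hamiltonian is
$$\mathcal H(p,\xi)=\|\xi\|_+^{2\alpha}-\|\xi\|_-^{2\alpha}.$$
Constants may depend on these data and on the number $\eta$ below, but never on a network or circuit.

**Definition 3.1 (Crossing metrics).** The metrics *cross* if the quadratic form $\|\xi\|_+^2-\|\xi\|_-^2$ takes both signs.

Solutions are meant in the viscosity sense [13]. We use the comparison principle for Lipschitz sub- and supersolutions globally, on domains with ordered boundary values, and in cones of dependence. We also use the following fact [14]: if a smooth function touches a Lipschitz function, its gradient lies in the closed convex hull of the nearby almost-everywhere gradients.

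**Definition 3.2 (Data and error).** Fix a sufficiently small $\eta>0$. Let $\mathcal U$ be the set of $\eta$-Lipschitz functions that are constant outside the ball of radius $\eta$ around $p_0$. Write $S_tU=W(\cdot,t)$. The *error* of a network $\mathcal N$ is
$$\sup_{U\in\mathcal U}|\mathcal NU(p_0)-S_TU(p_0)|.$$

The problem is well posed on $\mathcal U$. Work in a chart, and modify $\mathcal H$ for large $\xi$ and far from $p_0$ so that $|\partial_\xi\mathcal H|\le C$ and $|\partial_p\mathcal H|\le C|\xi|$. The solution then has Lipschitz constant $O(\eta)$ and propagation speed $O(\eta^{2\alpha-1})$. For small $\eta$ it never meets the modification. The same holds for any alternation of the two terms of (1) with total duration at most $2T$.

The morphological convolution of [1] is
$$(k\,\square\,f)(z)=\inf_{y\in M}\{K(y,z)+f(y)\},\qquad K(y,z)=\inf_{gp_0=y}k(g^{-1}z),$$
and $K(gy,gz)=K(y,z)$ for all $g\in G$. With the Hopf–Lax kernels $k_t^\pm$, the operators $D_tf=-(k_t^+\square(-f))$ and $E_tf=k_t^-\square f$ give the viscosity solutions for the two terms separately [1, 2].

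### 3.2 Example: The Space $\mathbb M_2$

On $\mathbb M_2=SE(2)$, the metrics used in [1] are diagonal with weights $w_M,w_L,w_A$. Two of them cross exactly when the three differences $w^+_\bullet-w^-_\bullet$ include both signs. If all six weights are drawn independently from one continuous distribution, this has probability $3/4$.

## 4 Positive PDE-G-CNNs

**Definition 4.1 (Positive PDE-G-CNN).** A *positive PDE-G-CNN* is built from its input by finitely many operations of three kinds:

1. affine combinations of channels, with nonnegative coefficients and any bias;
2. linear maps $f\mapsto(p\mapsto\int f\,d\mu_p)$, where the $\mu_p$ are finite nonnegative measures with $\mu_{gp}=g_*\mu_p$;
3. erosions $k\,\square\,f$ and dilations $-(k\,\square(-f))$, for any kernel $k:M\to\mathbb R\cup\{\infty\}$ that is bounded below and somewhere finite.

Its *depth* is the largest number of operations of the third kind on a path from input to output.

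The second kind includes convection and fractional diffusion. Neither these operations nor the width count towards the depth.

### 4.1 Operator Splitting

**Proposition 4.2 (Splitting error).** Let $\tau=T/l$ with $l\in\mathbb N$. Then $\|(D_\tau E_\tau)^lU-S_TU\|_\infty=O(\tau)$, uniformly in $U\in\mathcal U$.

*Proof.* First take constant coefficients on $\mathbb R^m$, and let $\mathcal L$ be the Legendre transform of $\|\cdot\|_+^{2\alpha}$. For each vector $a$ we have $a\cdot\xi-\mathcal L(a)\le\|\xi\|_+^{2\alpha}$. Hence $E_tf(x+ta)-t\mathcal L(a)$ is a subsolution of (1). The supremum over $a$ gives $D_tE_tf\le S_tf$. By symmetry $S_tf\le E_tD_tf$. This is the inequality of [5].

On $M$, the values of these three functions at time $\tau$ depend only on a ball of radius $O(\tau)$. Freezing the coefficients on that ball changes the Hamiltonians by $O(\tau)$, and hence the values by $O(\tau^2)$. Iterating gives
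$$(D_\tau E_\tau)^lU-O(\tau)\le S_TU\le(E_\tau D_\tau)^lU+O(\tau).$$
Both $D_\tau$ and $E_\tau$ are nonexpansive in the supremum norm, and they change the Lipschitz functions occurring here by $O(\tau)$. So $(E_\tau D_\tau)^lU=E_\tau(D_\tau E_\tau)^{l-1}D_\tau U$ is within $O(\tau)$ of $(D_\tau E_\tau)^lU$. ∎

### 4.2 Test Functions

From now on the metrics cross. Then (1) leaves certain sharp valleys and ridges untouched. We show that a network can only do the same if each of its morphological convolutions is almost a shift.

Let $\xi$ be a zero of the form $\|\xi\|_+^2-\|\xi\|_-^2$ at $p_0$ that is not in its kernel. The method of characteristics gives a smooth local solution of $\|dw\|_+=\|dw\|_-$ with $dw(p_0)=\xi$. Such covectors span the cotangent space, because the form is indefinite. So there are coordinates $y=(y_1,\dots,y_m)$ centred at $p_0$ with
$$\mathcal H(y,\theta\,dy_i)=0\qquad\text{for all }\theta\in\mathbb R\text{ and all }i. \tag{2}$$

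Write $|y|=\max_i|y_i|$. Choose a linear function $\ell$ with $|\ell(y)|\le|y|/8$ and $\mathcal H(p_0,d\ell)>0$. For a small constant $r>0$ put
$$f_i(y)=\min\{3r,\max(|y_i|,|y|-r)\},\qquad u(y)=\max\{0,\min(\tfrac r2+\ell(y),\,2r-\tfrac{|y|}2)\}.$$
Outside the box $\{|y|\le4r\}$ these functions equal $3r$ and $0$, and we extend them accordingly. Note that $0\le u\le r$ and that $u$ is $\frac12$-Lipschitz for $|\cdot|$.

Call an operator $B$ *normalized* if it preserves order, is equivariant, and satisfies $B(f+c)=Bf+c$ for constants $c$. These three properties give
$$\inf_x\,(f(gx)-f'(x))\le Bf(gy)-Bf'(y)\le\sup_x\,(f(gx)-f'(x)). \tag{3}$$
For $\mathbf z=(z^1,\dots,z^m)\in M^m$ define
$$\Gamma_B(\mathbf z)=\sum_i\big(Bf_i-B(-f_i)\big)(z^i),\qquad \Delta_B=Bu+B(-u)-2B0 .$$
Each summand of $\Gamma_B$ is nonnegative and measures how far $B$ separates a valley from a ridge. The function $\Delta_B$ measures nonlinearity.

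### 4.3 The Lower Bound

**Lemma 4.3 (One dilation).** Let $r$ be small enough. Let $B'$ be normalized and let $Bf(z)=\sup_y\{B'f(y)-K(y,z)\}$ be a dilation of it. If $\Gamma_B(\mathbf z)<\Gamma<r$, then there is $\mathbf y\in M^m$ with
$$\Gamma_{B'}(\mathbf y)\le\Gamma,\qquad|\Delta_B(z^1)-\Delta_{B'}(y^1)|\le16\,\Gamma .$$

*Proof.* Put $s_{ij}(g)=\inf_x(f_i(gx)+f_j(x))\ge0$. Call a point *near* if its distance to $p_0$ is $O(r)$. If $s_{ij}(g)<3r$, then $g$ maps some point of the box into the box. Since $g$ is an isometry, it then maps near points to near points.

Let $y^i$ attain the supremum defining $B(-f_i)(z^i)$ up to $(\Gamma-\Gamma_B(\mathbf z))/m$. Using $y^i$ as a competitor for $Bf_i(z^i)$ gives $\Gamma_{B'}(\mathbf y)\le\Gamma$. Using $gy^i$ as a competitor and applying (3) gives
$$K(gy^i,z^i)-K(y^i,z^i)\ge s_{ii}(g)-\Gamma\qquad(g\in G). \tag{4}$$

*Step 1: all points may be assumed near.* If $z^i=gz^1$, two applications of (3) give
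$$\big(Bf_i-B(-f_i)\big)(z^i)+\big(Bf_1-B(-f_1)\big)(z^1)\ge2s_{i1}(g),$$
so $s_{i1}(g)<r$. For $i=1$ this shows that the orbit of $p_0$ under the stabilizer of $z^1$ consists of near points. That stabilizer therefore fixes a near point $p$, the Riemannian centre of mass of the orbit [15]. The stabilizers of $z^1$ and $p$ are nested conjugates of the connected group $H$, so they are equal.

Thus $gz^1\mapsto gp$ is an equivariant bijection of $M$, and it sends every $z^i$ to a near point. The same argument applies to $B'$ and $\mathbf y$. Relabelling the outputs of $B$ and $B'$ by these two bijections keeps both operators normalized and keeps $K$ invariant.

*Step 2: the kernel is sharply peaked.* A smooth local section of $G\to M$ gives a smooth map $g(y,y')$ with $g(y,y')y=y'$ and $g(y,y)=e$. For near points $x,x',y,y'$, the element $g=g(y,y')$ satisfies
$$|gx-gx'-(x-x')|=O(|y-y'|\,|x-x'|). \tag{5}$$
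Put
$$a_i=g(z^1,z^i),\qquad\bar y^i=a_i^{-1}y^i,\qquad\bar K(y)=K(y,z^1)-K(y^1,z^1).$$
Note that $\bar y^1=y^1$. By invariance, (4) says that
$$\bar K(y)-\bar K(\bar y^i)\ge s_{ii}(g)-\Gamma\qquad\text{whenever }gy^i=a_iy.$$
Since $s_{ii}\ge0$, it follows that $|\bar K(\bar y^i)|\le\Gamma$ for all $i$.

Suppose $\bar K(y)<3r-2\Gamma$. Then $s_{ii}(g)<3r$, so $y$ is near and we may take $g=g(y^i,a_iy)$. Moreover, $s_{ii}(g)$ is at least the infimum of $|(gx)_i-x_i|$ over the box. We apply (5) to $g$ with $x'=y^i$, and then to $a_i$. For small $r$ this gives
$$|y_i-\bar y^i_i|\le\tfrac14|y-\bar y^i|+\bar K(y)+2\Gamma\qquad(i=1,\dots,m).$$
With $y^*=(\bar y^1_1,\dots,\bar y^m_m)$ and $\rho=\max_j|\bar y^j-y^*|$, we obtain
$$\tfrac34|y-y^*|\le\tfrac14\rho+\bar K(y)+2\Gamma .$$
The choices $y=\bar y^j$ are allowed and give $\rho\le6\Gamma$. Hence
$$\bar K(y)\ge\tfrac34|y-y^1|-8\Gamma. \tag{6}$$

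*Step 3: the dilation is almost a shift.* Let $v\in\{u,-u,0\}$. If $\bar K(y)<3r-2\Gamma$, then (3) and (5) with $g=g(y^1,y)$, followed by (6), give
$$B'v(y)-B'v(y^1)\le\tfrac12(1+O(r))|y-y^1|\le\bar K(y)+8\Gamma .$$
For all other $y$, (3) gives $B'v(y)-B'v(y^1)\le r\le\bar K(y)$. Therefore
$$0\le Bv(z^1)-\big(B'v(y^1)-K(y^1,z^1)\big)\le8\Gamma .$$
Combining the three choices of $v$ proves the lemma. ∎

**Proposition 4.4 (Nonlinearity requires depth).** Every positive PDE-G-CNN $B$ of depth at most $n$ satisfies
$$|\Delta_B(z^1)|\le16\,n\,\Gamma_B(\mathbf z)\qquad\text{for all }\mathbf z\in M^m.$$

*Proof.* Each channel satisfies $B(f+c)=Bf+ac$ for some $a\ge0$. If $a=0$, the channel is a constant and can be absorbed in the biases. Otherwise we divide it by $a$, rescaling weights and kernels accordingly. The claim is unaffected. So we may assume that all channels are normalized, all combinations are convex, and all $\mu_p$ are probability measures.

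We use induction over the network. At the input $\Delta_B=0$. Convex combinations preserve the inequality. So do the linear maps, as one sees by integrating it against $\mu_{z^1}\otimes\dots\otimes\mu_{z^m}$. The integrands are continuous by (3).

Now let $B$ be a dilation of a channel $B'$ of depth at most $n-1$. If $\Gamma_B(\mathbf z)\ge r$, the claim follows from $|\Delta_B|\le r$. Otherwise Lemma 4.3 gives
$$|\Delta_B(z^1)|\le16(n-1)\Gamma+16\Gamma,$$
and we let $\Gamma\downarrow\Gamma_B(\mathbf z)$. Erosions reduce to dilations through $B\mapsto-B(-\,\cdot)$, which preserves $\Gamma_B$ and $|\Delta_B|$. ∎

**Theorem 4.5 (Sharp rate).** Let $\alpha\in(\frac12,1]$ and let the metrics cross. There are $c,C>0$ such that, for every $n\ge2$, the infimum of the errors of positive PDE-G-CNNs of depth at most $n$ lies between $c/n$ and $C/n$.

*Proof.* The upper bound is Proposition 4.2.

For the lower bound, take $r$ so small that the box lies in the ball of radius $\eta$ and that $\mathcal H(y,d\ell)\ge c_1>0$ on the box. Then fix $\sigma>0$ so small that $\pm\sigma f_i$ and $\pm\sigma u$ belong to $\mathcal U$, and that for these data the domain of dependence of $(p_0,T)$ lies in $\{|y|<r\}$. This is possible because the speed is $O(\sigma^{2\alpha-1})$.

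On that domain $f_i=|y_i|$. By (2), the functions $\pm\sigma|y_i|$ are stationary solutions, so $S_T(\pm\sigma f_i)(p_0)=0$. On the same domain $\pm\sigma u+c_1\sigma^{2\alpha}t$ are subsolutions, so
$$\big(S_T(\sigma u)+S_T(-\sigma u)-2S_T0\big)(p_0)\ge2c_1\sigma^{2\alpha}T .$$
Let $\mathcal N$ have error $\varepsilon$. Proposition 4.4, applied to $Bf=\mathcal N(\sigma f)$ with all $z^i=p_0$, gives
$$2c_1\sigma^{2\alpha}T-4\varepsilon\le32\,mn\,\varepsilon. \qquad ∎$$

**Remark (Role of crossing).** The hypothesis cannot simply be dropped. If $\alpha=1$ and $\|\cdot\|_+^2-\|\cdot\|_-^2$ is definite, then (1) is a pure dilation or erosion for a third metric, and depth one is exact.

## 5 Activations & Signed Weights

Throughout this section $m\ge3$, $\alpha\in(\frac12,1)$, and the metrics cross. We encode a monotone circuit in the initial data of (1). For depth bounds it is essential that the encoding is monotone and that the result can be read at inverse polynomial accuracy.

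### 5.1 A Valley in the Hamiltonian

We first work with constant coefficients on $\mathbb R^3$. Let
$$\mathcal H_0(\xi)=\Big(\sum_{i=1}^3 r_i\xi_i^2\Big)^\alpha-\Big(\sum_{i=1}^3\xi_i^2\Big)^\alpha,\qquad r_1>1,\quad r_2<1,\quad 0<r_2\le r_3\le1. \tag{7}$$
Let $q=(1,0,0)$, and let $\tilde{\mathcal H}$ be $\mathcal H_0$ minus its tangent affine function at $q$.

**Lemma 5.1 (Valley).** There are a basis $v_1,v_2,v_3$ of $\mathbb R^3$ and numbers $\pi_-<0<\pi_+$ such that
$$h(\xi,\pi)=\tilde{\mathcal H}(q+\xi_1v_1+\xi_2v_2+\pi v_3),\qquad\xi\in\mathbb R^2,\ \pi\in\mathbb R,$$
is smooth near $\{0\}\times[\pi_-,\pi_+]$ and has the following properties.

1. $h(\xi,\pi)=\xi_1^2-\xi_2^2-\pi^2+O(|(\xi,\pi)|^3)$.
2. $h(0,\cdot)<0$ on $(\pi_-,\pi_+)\setminus\{0\}$, $h(0,\pi_\pm)=0$, and $c_\pm:=\partial_\pi h(0,\pi_\pm)\ne0$.
3. At $(0,\pi_\pm)$ we have $\partial_{\xi_2}h=0$ and $\partial_{\xi_2}^2h<0$.

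The proof is in Appendix A.1. From here on $|\cdot|$ is the Euclidean norm. For small $\lambda>0$ we study
$$\omega_t=h_\lambda(\nabla_x\omega,\omega_z),\qquad h_\lambda(\xi,\pi)=\lambda^{-2}h(\lambda\xi,\pi), \tag{8}$$
with $x=(X,Y)\in\mathbb R^2$ and $z\in\mathbb R$. Put $\tilde y=y+t\nabla\mathcal H_0(q)$. If $\omega$ solves (8), then
$$w(y,t)=q\cdot y+t\mathcal H_0(q)+\lambda^2\,\omega\Big(\frac{v_1\cdot\tilde y}\lambda,\frac{v_2\cdot\tilde y}\lambda,\frac{v_3\cdot\tilde y}{\lambda^2},t\Big) \tag{9}$$
solves $w_t=\mathcal H_0(\nabla w)$.

### 5.2 Walls as a Programmable Obstacle

Two walls with $z$-slopes $\pi_\pm$ form a valley. We use ripples that travel down the walls to move its floor.

Near $\xi=0$, let $\Pi_\pm(\xi)$ solve $h(\xi,\Pi_\pm(\xi))=0$ with $\Pi_\pm(0)=\pi_\pm$. By property 3 we can choose linearly independent unit vectors $\nu_\pm$ close to $(0,1)$ such that the Hessian of $h$ at $(0,\pi_\pm)$ is negative on $(\nu_\pm,\nabla\Pi_\pm(0)\cdot\nu_\pm)$.

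Let $L\ge1$ and let $(a,\zeta):\mathbb R\to\mathbb R^2\times\mathbb R$ be a $C^1$ path. For $\sigma\in\{+,-\}$ and $\iota=\pm1$, put $F_{\sigma\iota}=\zeta-\iota L\nu_\sigma\cdot a$ and
$$\omega_{\sigma\iota}=\iota L\nu_\sigma\cdot x+\Pi_\sigma(\iota\lambda L\nu_\sigma)\,z+F_{\sigma\iota}(t+\lambda^2z/c_\sigma).$$
The walls are $\Omega_\sigma=\min_\iota\omega_{\sigma\iota}$, and the valley is $\Omega=\max(\Omega_+,\Omega_-)$.

**Definition 5.2 (Admissible barrier).** Let $\Lambda,V\ge2$. A function $\psi(x,t)$ is *admissible* if it is locally the minimum of two Lipschitz functions whose gradients $(\xi,E)$ in $(x,t)$ lie almost everywhere in the convex sets $\mathcal C_+$ and $\mathcal C_-$ respectively, where
$$\mathcal C_\pm=\{(\xi,E):\ 2|\xi_1|\le\pm\xi_2\le4\Lambda,\ \ |E|\le V|\xi_2|\}.$$

**Lemma 5.3 (Walls).** There are constants $c_0,c_2\in(0,1]$ with the following property. Let $\Theta$ bound $L$, $5\Lambda V$, $|F_{\sigma\iota}|$ and $|F'_{\sigma\iota}|$, and let $\lambda=c_2\Theta^{-3}$. Then:

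1. $\Omega-t$ is a subsolution of (8), and $|h_\lambda(\xi,0)-\xi_1^2+\xi_2^2|\le1$ for $|\xi|\le\Theta$.
2. $\Omega\ge\zeta(t)-L|x-a(t)|$ everywhere, and $\Omega\le\zeta(t)-c_0L|x-a(t)|$ wherever $\Omega_+=\Omega_-$.
3. If $\psi$ is admissible and $\Omega<\psi$ wherever $\Omega_+=\Omega_-$, then $\max(\Omega,\psi)+V^2t$ is a supersolution of (8).

The proof is in Appendix A.2. By the second statement, the floor is a sharp peak whose tip $(a,\zeta)$ we control.

### 5.3 Evaluating Circuits

**Proposition 5.4 (Monotone encoding).** There is a constant $\kappa$ with the following property. Let a circuit of binary AND and OR gates, with $N\ge2$ nodes including its inputs, compute $\Phi(b)$. Then there are $\vartheta\in\mathbb R$ and data $U_b\in\mathcal U$ with $|U_b|\le1$ such that:

- each value $U_b(p)$ is a nondecreasing function of one bit of $b$;
- $S_TU_b(p_0)\ge\vartheta+N^{-\kappa}$ if $\Phi(b)=1$, and $S_TU_b(p_0)\le\vartheta-N^{-\kappa}$ if $\Phi(b)=0$.

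*Proof.* Start with $b$ at the inputs and $0$ at the gates, and update all nodes simultaneously $N$ times. This evaluates the circuit. After duplicating terms where necessary, one update has the form
$$b'_j=\bigvee_{i:\,o(i)=j}\ \bigwedge_{l\in T_i}b_l,\qquad i\in\{1,\dots,2N\}. \tag{10}$$
We realize (10) with one row per term and one column per node, as in a programmable logic array.

*Step 1: configurations.* Divide $[0,1]$ into $J=5N$ equal stages. Put
$$V=16N^2J,\qquad\Lambda=4(5J+V^2),\qquad L=5\Lambda/c_0,\qquad X_i=4Ni,$$
and let $\chi(s)=\min(1,\max(0,1-4s))$.

A *bar* is a set $\{X_i\}\times[k,k']$ with $1\le i\le2N$ and integers $0\le k\le k'\le N$. A *configuration* $A$ is a union of bars. Its own bars are its connected components. Define
$$\varphi_A=\Lambda\chi(\operatorname{dist}(x,A)),\qquad\psi_A=\max_{\text{bars of }A}\Lambda\chi\big(\max(k-Y,Y-k')+\tfrac12|X-X_i|\big).$$
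Here the distance is taken in the norm $\frac12|X|+|Y|$, and we use the same definition of $\varphi_A$ for other closed sets. The function $\varphi_A$ is $5\Lambda$-Lipschitz and $\varphi_A\le\psi_A$. The terms of $\psi_A$ have disjoint supports.

We say that $\omega$ *represents* $A$ with error $e\ge0$ at a given time if
$$\varphi_A-e\le\omega\le\max(\Omega,\psi_A)+e .$$
Let $A(b)$ contain, in every row, all integer points and the cells $[j-1,j]$ with $b_j=1$. Let $\omega$ solve (8) with initial data $\max(\Omega,\varphi_{A(b)})$. It represents $A(b)$ with error $0$ at time $0$, and $\omega\ge0$ at all times. Each initial value is a nondecreasing function of one bit.

*Step 2: scanning.* Each stage has a set $P\subset[X_1,X_{2N}]\times[0,N]$ of *posts*, specified in Step 3 and independent of $b$. Split the stage into $\lceil2(L^2+1)\rceil$ periods of equal length $\delta$.

In each period, let $a$ visit every point of a grid of mesh $1/L$ covering the support of $\varphi_P$. While $a$ moves, keep $\zeta=-1$. At each grid point, raise $\zeta$ to $\varphi_P(a)-1$ and lower it again. Keep the path constant outside $[0,1]$. All this can be done with $\Theta=N^{O(1)}$.

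Since $c_0L=5\Lambda$, Lemma 5.3(2) gives $\Omega\le\varphi_P-1$ wherever $\Omega_+=\Omega_-$. Lemma 5.3(3) therefore yields the following rule.

> **Upper rule.** Let $\psi\ge\varphi_P$ be admissible during the stage. If $\omega\le\max(\Omega,\psi)+e$ at its start, then the same holds at its end with error $e+V^2/J$.

The matching lower estimate is as follows.

> **Lower rule.** Let $\omega\ge\varphi_A-e$ at the start of the stage. Suppose that $\{X_i\}\times[k,k']\subset A\cup P$ and $I\times\{k,k'\}\subset P$, where $I$ is $\{X_i\}$ or $[X_1,X_{2N}]$. Then $\omega\ge\varphi_{I\times[k,k']}-e-5-V^2/J$ at its end.

To prove it, note that $\omega\ge\Omega-1\ge\zeta-L|x-a|-1$. By Lemma 5.3(1), an $L$-Lipschitz lower bound that is independent of $z$ decays at rate at most $L^2+1$. It therefore loses at most $1$ in time $2\delta$. Using the latest visit to the nearest grid point, we get $\omega\ge\varphi_P-5$ from the end $t'$ of the first period onwards. In particular $\omega\ge\varphi_{A\cup P}-e-5$ at time $t'$.

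Let $I(t)$ grow linearly from $\{X_i\}$ to $I$ during the rest of the stage. Its endpoints have speed at most $V$. Every test gradient of $\Lambda\chi(\frac12\operatorname{dist}(X,I(t)))$ has $\xi_2=0$ and $|E|\le V|\xi_1|$. Since $V|\xi_1|-V^2\le\xi_1^2-1$, the function
$$\Lambda\chi(\tfrac12\operatorname{dist}(X,I(t)))-e-5-V^2(t-t')$$
is a subsolution. On the slab $k\le Y\le k'$ it lies below $\omega$ at time $t'$ and on the boundary, hence throughout. Outside the slab the claim follows from $\omega\ge\varphi_P-5$.

*Step 3: two operations.* A *row operation* takes one stage and has a configuration $P$ as posts. It replaces $A$ by
$$A'=\bigcup_{\text{bars }Z\text{ of }A\cup P}\operatorname{conv}(Z\cap P).$$
The lower bound for $A'$ follows from the lower rule.

For the upper bound, start from $\psi_{A\cup P}\ge\psi_A$. In each term, move the pair $(k,k')$ linearly to the endpoints of $\operatorname{conv}(Z\cap P)$. If $Z\cap P$ is empty, move it to $(k+1,k)$, where the term vanishes. The terms decrease, so their supports stay disjoint, and the endpoints move at speed at most $NJ\le V$. This barrier is admissible and decreases to $\psi_{A'}\ge\varphi_P$, so the upper rule applies.

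A *column operation* takes two stages. Let $Z$ be the union of $\{0,\dots,N\}$ and the projection of $A$ to the $Y$-axis. The operation replaces $A$ by $A'=\{X_1,\dots,X_{2N}\}\times Z$. The posts are first $[X_1,X_{2N}]\times\{0,\dots,N\}$ and then $\{X_1,\dots,X_{2N}\}\times\{0,\dots,N\}$. Two applications of the lower rule give the lower bound. For the upper bound use
$$\psi=\max_{[k,k']}\Lambda\chi\Big(\max(k-Y,Y-k')+\theta(t)\min\big(N,\tfrac12\min_i|X-X_i|\big)\Big),$$
where $[k,k']$ runs over the components of $Z$. Take $\theta=0$ in the first stage, and let it rise linearly to $1$ in the second. This barrier is admissible, starts above $\psi_A$, dominates $\varphi_P$ in both stages, and ends at $\psi_{A'}$.

Now start from $A(b)$ and perform three row operations.

1. The posts in row $i$ are all integer points and the cells $[l-1,l]$ with $l\notin T_i$. Afterwards the row is full exactly when term $i$ is true.
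2. The posts in each row are $0$ and $N$. Full rows stay full, and all other rows shrink to these two points.
3. The posts in row $i$ are $o(i)-1$ and $o(i)$. The row retains the cell between them exactly when term $i$ is true, and retains no other cell.

A column operation then gives $A(b')$, with $b'$ as in (10).

After $N$ updates the error is at most $5J+V^2=\Lambda/4$. Evaluate $\omega$ at $t=1$, $z=0$ and the centre of an output cell. There $\Omega\le-1$. So $\omega\ge3\Lambda/4$ if $\Phi(b)=1$, and $\omega\le\Lambda/4$ otherwise.

*Step 4: transfer to $M$.* Choose coordinates in which the two dual metrics at $p_0$ are $\sum r_i\xi_i^2$ and $\sum\xi_i^2$. Some $r_i$ is above $1$ and some is below. Since $m\ge3$, three of them satisfy (7), possibly after exchanging the metrics. Exchanging the metrics replaces $W$ by $-W$. In that case we take the data for the dual circuit at the complemented input, and negate them. We may assume $T=1$, because $aW(p,a^{2\alpha-1}t)$ solves (1) whenever $W$ does and $a>0$.

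Formula (9) gives solutions $w$ of the frozen equation on $\mathbb R^m$ whose values at a fixed point differ from a threshold by at least $\lambda^2$, with the correct sign. Their Lipschitz constants, their initial values at the origin, and the location of this point are bounded independently of $N$. Translate the point to the origin. Multiply the initial data by a fixed nonnegative cutoff at a sufficiently large scale. By finite propagation speed, the value to be read is unchanged and $w$ has bounded support.

Let $\beta=2\alpha/(2\alpha-1)$ and let $\varrho>0$ be small. The function $\varrho^\beta w(y/\varrho,t)$ again solves the frozen equation. Its support has radius $O(\varrho)$ and its gradient is $O(\varrho^{\beta-1})$. It therefore solves (1) on $M$ with residual $O(\varrho^{\beta+1})$.

Let $U_b$ be its initial value, with $\varrho$ a small constant times $\lambda^2$. By comparison the gap is at least $\frac12\varrho^\beta\lambda^2=N^{-O(1)}$. ∎

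### 5.4 Depth of Discretized Networks

**Definition 5.5 (Discretized network).** A *discretized network* is a finite acyclic graph whose inputs are constants and point samples of $U$. Each other node computes an affine combination, a maximum or a minimum. One output node approximates $S_TU(p_0)$. The *size* is the number of edges and the *depth* is the length of the longest path. In a *monotone* network all linear coefficients are nonnegative, and we also allow arbitrary nondecreasing activation functions.

This covers PDE-G-CNNs and ReLU G-CNNs on any finite grid. Equivariance is not required.

We use the following theorem of Bonet, Esteban, Galesi and Johannsen [12], which extends [11]. *There are $\gamma_0>0$ and Boolean functions $\mathrm{GEN}_k$, computable by monotone Boolean circuits of size $k^{O(1)}$, such that every circuit for $\mathrm{GEN}_k$ whose gates are nondecreasing functions $\mathbb R^2\to\mathbb R$ has depth $\Omega(k^{\gamma_0})$.*

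**Theorem 5.6 (General architectures).** Let $m\ge3$, $\alpha\in(\frac12,1)$, and let the metrics cross.

1. There is $\gamma>0$ such that, for all sufficiently small $\varepsilon$, every monotone discretized network of size $s$, depth $n$ and error at most $\varepsilon$ satisfies $n\log(2s)\ge\varepsilon^{-\gamma}$.
2. Suppose that for every small $\varepsilon$ some discretized network has error at most $\varepsilon$, size $\varepsilon^{-O(1)}$, depth $(\log\frac1\varepsilon)^{O(1)}$, and weights and constants of absolute value at most $2^{\varepsilon^{-O(1)}}$. Then $\mathsf P\subset\mathsf{NC}/\mathrm{poly}$. That is, every polynomial-time problem has Boolean circuits of polynomial size and polylogarithmic depth.

*Proof.* For the first part, apply Proposition 5.4 to $\mathrm{GEN}_k$, with $k=\varepsilon^{-\Omega(1)}$ chosen so that the gap exceeds $\varepsilon$. Feed the samples of $U_b$ to the network and compare its output with $\vartheta$. This computes $\mathrm{GEN}_k(b)$ using only nondecreasing operations. Replacing each node by a binary tree gives a monotone real circuit of depth $O(n\log2s)$. The cited theorem gives the claim.

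For the second part, a problem in $\mathsf P$ has polynomial-size circuits that are monotone in the input bits and their negations. Apply Proposition 5.4 and take $\varepsilon=N^{-\kappa}/2$. All values in the network, and the amplification of rounding errors, are bounded by $2^{N^{O(1)}}$. So fixed-point arithmetic with $N^{O(1)}$ bits determines the comparison with $\vartheta$. Products, iterated sums, maxima and minima of such numbers have Boolean circuits of polynomial size and polylogarithmic depth. Substituting these circuits for the nodes proves the claim. ∎

**Remark (Role of size).** Unlike Theorem 4.5, this theorem needs a restriction on size. Let $\mathcal V$ be a finite $\varepsilon$-net of $\mathcal U$ modulo constants, and let $p$ range over a sufficiently dense finite subset of the closed $\eta$-ball. By comparison,
$$\max_{f\in\mathcal V}\Big(S_Tf(p_0)+\min_p\,\big(U(p)-f(p)\big)\Big)$$
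has error $O(\varepsilon)$ and bounded depth. This is a finite form of Matheron's representation [16].

## 6 Conclusion

For crossing metrics, dilation and erosion together are much harder to solve than either alone. Positive PDE-G-CNNs need depth of order $1/\varepsilon$ to reach error $\varepsilon$ on Lipschitz data, and the splitting of [1], when iterated, attains this order. Symmetric splittings, new kernels and nonnegative mixtures of channels can improve only the constant.

Our results do not cover non-crossing metrics, or target equations with convection or diffusion. The best exponent in Theorem 5.6 also remains open.

## Appendix A

### A.1 Proof of Lemma 5.1

The Hessian of $\mathcal H_0$ at $q$ is
$$2\alpha\operatorname{diag}\big((2\alpha-1)(r_1^\alpha-1),\ r_1^{\alpha-1}r_2-1,\ r_1^{\alpha-1}r_3-1\big),$$
with signs $(+,-,-)$. Let $v=(\tau,0,1)$. We have $\mathcal H_0(v)>0$ when $\tau^2>\tau_0^2:=(1-r_3)/(r_1-1)$. Moreover,
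$$(2\alpha-1)(r_1^\alpha-1)\tau_0^2\le1-r_3<1-r_1^{\alpha-1}r_3 .$$
So there is an open interval of $\tau$ for which $\mathcal H_0(v)>0$ and the Hessian is negative on $v$. For these $\tau$, the function $s\mapsto\tilde{\mathcal H}(q+sv)$ is negative for small $s\ne0$. It tends to $+\infty$ in both directions, since $2\alpha>1$. Hence it has a first zero on each side of $0$.

On the plane $\xi_2=0$ put $R=(r_1\xi_1^2+r_3\xi_3^2)/|\xi|^2\ge r_3$. There $\partial_2\tilde{\mathcal H}=0$, and
$$\partial_3\tilde{\mathcal H}=2\alpha\xi_3|\xi|^{2\alpha-2}(r_3R^{\alpha-1}-1),\qquad\partial_2^2\tilde{\mathcal H}=2\alpha|\xi|^{2\alpha-2}(r_2R^{\alpha-1}-1).$$
The second expression is negative, because $r_2R^{\alpha-1}\le r_2^\alpha<1$. For $\xi_3\ne0$, the first vanishes only if $r_3=1$ and $\xi_1=0$. In that case $\partial_1\tilde{\mathcal H}=-\partial_1\mathcal H_0(q)\ne0$.

Thus the zeros of $\tilde{\mathcal H}$ in this plane with $\xi_3\ne0$ form a smooth curve. By Sard's theorem we can choose $\tau$ to be a regular value of $(\xi_1-1)/\xi_3$ on that curve. The two first zeros are then simple.

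Take $v_3$ along $v$ and $v_2$ along $(0,1,0)$. Take $v_1$ in the plane $\xi_2=0$ and orthogonal to $v$ for the Hessian at $q$. Scaling the three vectors gives property 1, and properties 2 and 3 were shown above. Smoothness holds because the line $q+\mathbb Rv$ avoids the origin. ∎

### A.2 Proof of Lemma 5.3

Throughout we take $c_2$ sufficiently small.

*Statement 1.* The estimate for $h_\lambda(\xi,0)$ follows from Lemma 5.1(1), which gives an error $O(\lambda\Theta^3)$.

A test gradient of $\Omega_\sigma$ is a convex combination of the gradients of its two pieces. It has the form $(\xi,\pi+\lambda^2E/c_\sigma,E)$, where $(\lambda\xi,\pi)$ lies on the chord between the two zeros $(\pm\lambda L\nu_\sigma,\Pi_\sigma(\pm\lambda L\nu_\sigma))$ of $h$. By the choice of $\nu_\sigma$, the function $h$ is concave on this chord, hence nonnegative. Since $\partial_\pi h=c_\sigma+O(\lambda\Theta)$ nearby,
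$$h_\lambda(\xi,\pi+\lambda^2E/c_\sigma)=h_\lambda(\xi,\pi)+E+O(\lambda\Theta^2)\ge E-1 .$$
So each $\Omega_\sigma-t$ is a subsolution, and so is their maximum. At the ends of the chord, the same computation shows that each $\omega_{\sigma\iota}$ solves (8) with residual $O(\lambda\Theta^2)$.

*Statement 2.* At $z=0$ we have $\Omega_\sigma=\zeta-L|\nu_\sigma\cdot(x-a)|$, and everywhere $\partial_z\Omega_\sigma/\pi_\sigma\in[\frac12,2]$. The lower bound follows by using $\Omega_+$ for $z\ge0$ and $\Omega_-$ for $z\le0$. Where the two walls meet, their common value is a convex combination of their values at $z=0$, with both weights bounded below by a positive constant. Since $\nu_\pm$ are independent, the upper bound follows.

*Statement 3.* Let a smooth function touch $\max(\Omega,\psi)$ from below. By hypothesis, near the touching point this maximum equals $\max(\Omega_\sigma,\psi)$ for one $\sigma$. Both $\Omega_\sigma$ and $\psi$ are minima of two pieces, so the test function touches the maximum of one piece of each. Its gradient is therefore
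$$(\xi_\theta,\theta\pi',E_\theta)=\theta(\xi',\pi',E')+(1-\theta)(\xi,0,E),\qquad\theta\in[0,1].$$
Here $(\xi',\pi',E')$ is the gradient of some $\omega_{\sigma\iota}$, so $\pi'=\pi_\sigma+O(\lambda\Theta)$, and $(\xi,E)\in\mathcal C_+\cup\mathcal C_-$. Put
$$R(\theta)=h_\lambda(\xi_\theta,\theta\pi')-E_\theta-\lambda^{-2}h(0,\theta\pi_\sigma).$$
We have four estimates.

- On $\mathcal C_\pm$ we have $\xi_1^2-\xi_2^2-E\le V|\xi_2|-\frac34\xi_2^2\le V^2/3$. Hence $R(0)\le V^2/3+1$.
- The residual bound above gives $R(1)=O(\lambda\Theta^2)$.
- Lemma 5.1(1) gives $\partial_\xi h(\lambda\xi,0)=O(\lambda\Theta)$ and $\partial_\pi h(\lambda\xi,0)=O(\lambda^2\Theta^2)$. Hence $R'(0)=O(\Theta^2)$.
- The two segments along which $h$ is evaluated differ by $O(\lambda\Theta)$. Hence $R'''=O(\Theta/\lambda)$.

Hermite interpolation at the nodes $0,0,1$ gives
$$R(\theta)=(1-\theta^2)R(0)+\theta^2R(1)+\theta(1-\theta)R'(0)+O(\Theta/\lambda)\,\theta^2(1-\theta).$$
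By Lemma 5.1(1) and (2), $h(0,\theta\pi_\sigma)\le-c_3\theta^2(1-\theta)$ for a constant $c_3>0$. After division by $\lambda^2$, half of this term absorbs the remainder. Thus
$$h_\lambda(\xi_\theta,\theta\pi')-E_\theta\le\frac{V^2}3+1+(1-\theta)\Big(O(\Theta^2)\,\theta-\frac{c_3\theta^2}{2\lambda^2}\Big)\le\frac{V^2}3+1+O(\lambda^2\Theta^4)\le V^2 .$$
This is the supersolution inequality for $\max(\Omega,\psi)+V^2t$. ∎
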